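\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\title{Sharp Edgeworth expansions for the Bernoulli weighted mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}[1]{(\mathrm{E}_{#1})}
\newcommand{\cM}[1]{(\mathrm{M}_{#1})}
\newcommand{\cW}[1]{(\mathrm{W}_{#1})}
\newcommand{\cA}[1]{(\mathrm{A}_{#1})}

\begin{document}
\maketitle

\begin{abstract}
We study the Bernoulli weighted mean $\hat\mu=\sum_{i=1}^nY_iT_i/\sum_{i=1}^nT_i$. For every real $s>1$, we give a necessary and sufficient condition on the law of $Y$ for a uniform Edgeworth expansion with remainder $\O(n^{-s/2})$. The random sample size has two smoothing effects, and we quantify both. For $2<s\le3$ we find the exact, strictly weaker, condition for the expansion to hold away from the origin, and we show that a gain persists at all higher orders. For $s<2$ lattice distributions can qualify: their best possible error is of order $n^{-3/4}$, and we compute the exact constant from the rational approximations of the mean.
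\end{abstract}

\section{Introduction and Main Results}

Confidence intervals for an average usually rest on the central limit theorem. The Berry--Esseen inequality bounds the resulting error by $\O(n^{-1/2})$, and Edgeworth expansions reduce it through explicit corrections. We ask how small the remaining error is when each observation is kept or discarded at random.

Let $Y,Y_1,Y_2,\dots$ be i.i.d.\ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Independently, let $T_1,T_2,\dots$ be i.i.d.\ Bernoulli variables with a fixed parameter $p\in(0,1)$. Put
\[
N=\sum_{i=1}^nT_i,\qquad \hat\mu=\frac1N\sum_{i=1}^nY_iT_i,\qquad Z=\sqrt N\,\frac{\hat\mu-\mu}{\sigma},\qquad F_n(x)=\P(Z\le x),
\]
with $Z=0$ if $N=0$. For real $s>1$, we say that $\cE{s}$ \emph{holds on} $K\subset\rr$ if there are polynomials $p_j^*$, independent of $n$, such that
\begin{equation}\label{eq:E}
\sup_{x\in K}|F_n(x)-\widetilde G_n(x)|=\O(n^{-s/2}),\qquad \widetilde G_n=\Phi+\sum_{1\le j<s}n^{-j/2}p_j^*\,\phi .
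\end{equation}
Here $\Phi$ and $\phi$ are the standard normal distribution function and density.

The vector $(YT,T)$ has a lattice coordinate, so it violates Cram\'er's condition. Expansions for such mixed vectors were obtained by Babu and Singh \cite{BS}, Babu \cite{Babu}, and Bai and Rao \cite{BaiRao}; the last paper covers $Z$ at every order when $Y$ itself satisfies Cram\'er's condition. Cauvin \cite{Cauvin} states that $\cE{q-1}$ holds on $\rr$ for every non-lattice $Y$ with $q$ finite moments. That argument conditions on $N$ and identifies the non-lattice property with Cram\'er's condition, and the statement needs correction (Example \ref{ex}). G\"otze and van Zwet \cite{GvZ} treated symmetric $Y=\pm1$ with $p=2/3$, where an oscillating term of order $n^{-1/2}$ survives.

More is known for a deterministic sample size. Ibragimov \cite{Ibr} found the exact moment conditions under Cram\'er's condition, and Bickel and Robinson \cite{BiR} characterized validity by the smoothness of the law of the sum. Angst and Poly \cite{AP} obtained expansions under a weak Cram\'er condition. Bobkov \cite{Bob} showed that a condition of this type is equivalent to a polynomial remainder, up to logarithmic factors. Diophantine effects for sums of several lattice means appear in Decrouez and Hall \cite{DH}.

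To state our results, let $X=(Y-\mu)/\sigma$, $f(t)=\E e^{itX}$ and
\[
\rho(t)=1-|f(t)|+\frac{|1-f(t)|^2}{t^2}.
\]
For $s>1$ and $\beta>0$, consider the following conditions.
\begin{itemize}
\item[$\cM{s}$] As $z\to\infty$, $\P(|X|>z)=\O(z^{-s-2})$ and, if $s$ is an integer, $\E[X^{s+2};|X|\le z]=\O(1)$.
\item[$\cW{\beta}$] $\liminf_{t\to\infty}t^{1/\beta}(1-|f(t)|)>0$.
\item[$\cA{\beta}$] $\liminf_{t\to\infty}t^{1/\beta}\rho(t)>0$.
\end{itemize}
The first is Ibragimov's condition and the second is the weak Cram\'er condition. The third also involves the argument of $f$, and it can hold for lattice laws. The last two become stronger as $\beta$ increases.

\begin{theorem}[Uniform expansion]\label{thm:main}
Let $s>1$. Then $\cE{s}$ holds on $\rr$ if and only if $\cM{s}$ and $\cA{(s-1)/2}$ hold. In that case $p_j^*$ has degree at most $3j-1$ and depends only on $p$ and the first $j+2$ moments of $Y$. For $s\ge2$, condition $\cA{(s-1)/2}$ is equivalent to $\cW{(s-1)/2}$.
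\end{theorem}

Taking $s=q-1$ identifies exactly the laws for which the conclusion of \cite{Cauvin} is true. Tests and confidence intervals use $F_n$ away from the origin, and there less is needed.

\begin{theorem}[Expansion away from the origin]\label{thm:away}
Let $K\subset\rr\setminus\{0\}$ be a compact interval of positive length, and assume $\cM{s}$.
\begin{enumerate}
\item[(a)] If $2<s\le3$, then $\cE{s}$ holds on $K$ if and only if $\cW{(2s-1)/6}$ holds.
\item[(b)] If $s>3$, there is $\beta<(s-1)/2$, depending only on $s$, such that $\cW{\beta}$ implies $\cE{s}$ on $K$.
\end{enumerate}
\end{theorem}

Note that $(2s-1)/6<(s-1)/2$ for $s>2$. We do not determine the best $\beta$ in (b). The last result concerns lattice data; $\|\cdot\|$ denotes the distance to $\mathbb Z$.

\begin{theorem}[Lattice observations]\label{thm:lattice}
Let $Y$ be integer valued with maximal span $1$ and $\E Y^4<\infty$. Put
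\[
\Delta_n=\sup_x\Big|F_n(x)-\Phi(x)-\frac{\E X^3}{6\sqrt{np}}(1-x^2)\phi(x)\Big|.
\]
If $\mu$ is irrational and not a Liouville number, then
\begin{equation}\label{eq:asymp}
\Delta_n\sim\frac1{2\sigma\sqrt{2\pi np}}\ \max_{j\in\mathbb Z,\ \ell\ge1}\ \frac1\ell\exp\Big(-\frac{2np}{\sigma^2}\Big(\mu-\frac j\ell\Big)^2\Big).
\end{equation}
For every $\mu$, with $\gamma=\liminf_{\ell\to\infty}\ell\|\ell\mu\|$,
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\,(np)^{3/4}\Delta_n=(512\pi^2e)^{-1/4}(\sigma\gamma)^{-1/2}\in(0,\infty].
\end{equation}
Moreover, $\Delta_n\asymp n^{-3/4}$ if $\gamma>0$. Also $\Delta_n=n^{-3/4+o(1)}$ if $\mu$ has irrationality exponent $2$, as almost every real number does.
\end{theorem}

In an A/B test with a binary outcome, $\hat\mu$ is the observed conversion rate of the treatment group. With a group of fixed size, the jumps of the binomial law force an error of order $n^{-1/2}$. By Theorem \ref{thm:lattice}, Bernoulli assignment lowers it to $n^{-3/4+o(1)}$ for almost every true rate, without a continuity correction.

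Section \ref{sec:prelim} collects estimates on $N$ and $f$. Section \ref{sec:proof} proves Theorems \ref{thm:main} and \ref{thm:away}, first the upper bounds and then the converses. Section \ref{sec:lattice} proves Theorem \ref{thm:lattice}.

\section{Preliminary results}\label{sec:prelim}

Write $m=np$, $d_k=\sqrt k-\sqrt m$, $X_i=(Y_i-\mu)/\sigma$ and $S_k=X_1+\dots+X_k$. Given $N=k\ge1$, the variable $Z$ has the law of $S_k/\sqrt k$. Throughout, $n$ is large, and positive constants $c,C$ may depend on $p$, $s$, $K$ and the law of $X$. A quantity is \emph{negligible} if it is $\O(m^{-A})$ for every $A$. Fourier and Fourier--Stieltjes transforms use the kernel $e^{iux}$. We fix a random variable $U$, independent of everything else, with a Schwartz density and a characteristic function supported in $[-1,1]$.

Stirling's formula gives the standard bounds
\begin{equation}\label{eq:bin}
\P(N=k)\le Cm^{-1/2}e^{-c(k-m)^2/m},\qquad \P(N=k)\ge cm^{-1/2}\quad\text{if }|d_k|\le1 .
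\end{equation}
Note that $|d_k|\le|k-m|/\sqrt m$. Put $D=1-|f|^2$, and fix $\delta\in(0,1]$ so small that $1-|f(t)|\ge t^2/4$ for $|t|\le\delta$.

Let $r=\lceil s\rceil-1$, so that $r<s\le r+1$. When $\E|X|^{r+2}<\infty$, let $G_k=\Phi+\sum_{j=1}^rk^{-j/2}P_j\phi$ be the usual Edgeworth approximation for $S_k/\sqrt k$. Thus $e^{u^2/2}\widehat G_k(u)$ is the Taylor polynomial of degree $r$, in the variable $k^{-1/2}$, of $e^{A}$, where
\[
A=\sum_{j=1}^r\frac{\kappa_{j+2}(iu)^{j+2}}{(j+2)!}\,k^{-j/2}
\]
and $\kappa_j$ are the cumulants of $X$. The inverse moment $\E[N^{-j/2};N\ge1]$ has an asymptotic expansion $m^{-j/2}(1+c_{j,1}m^{-1}+c_{j,2}m^{-2}+\cdots)$, see \cite{Zni}, and $\P(N<m/2)$ is negligible. As in \cite{Cauvin}, it follows that
\begin{equation}\label{eq:Gstar}
\E[G_N(x);N\ge m/2]=G_n^*(x)+\O(n^{-(r+1)/2})
\end{equation}
uniformly in $x$. Here $G_n^*$ has the form \eqref{eq:E}, with $p_j^*$ a linear combination of $P_j,P_{j-2},\dots$ and $p_1^*=p^{-1/2}P_1$.

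\begin{lemma}\label{lem:local}
Suppose $\E|X|^{r+2}<\infty$, and let $\omega(t)=f(t)-\sum_{j=0}^{r+2}(it)^j\E X^j/j!=o(|t|^{r+2})$. After decreasing $\delta$, we have for $|u|\le\delta\sqrt k$
\[
\big|f(u/\sqrt k)^k-\widehat G_k(u)-e^{-u^2/2}k\,\omega(u/\sqrt k)\big|\le Ck^{-(r+1)/2}|u|e^{-u^2/8}.
\]
Under $\cM{s}$, we have $|f(u/\sqrt k)^k-\widehat G_k(u)|\le Ck^{-s/2}|u|e^{-u^2/8}$ in the same range.
\end{lemma}
\begin{proof}
Expanding $\log f$ gives $f(u/\sqrt k)^k=e^{-u^2/2+A+B}$ with
\[
B=k\,\omega(u/\sqrt k)+\O(|u|^{r+3}k^{-(r+1)/2})=\O(|u|^{r+2}k^{-r/2}).
\]
For small $\delta$ we have $|A|+|B|\le C|u|^3k^{-1/2}\le u^2/4$. Hence $|e^{A+B}-e^A-B|\le|B|(|A|+|B|)e^{u^2/4}$ and $|e^A-\sum_{j\le r}A^j/j!|\le|A|^{r+1}e^{u^2/4}$. Every monomial of the last sum that is absent from $e^{u^2/2}\widehat G_k$ contains the factor $uk^{-(r+1)/2}$. This proves the first bound.

For the second, it suffices to show $\omega(t)=\O(|t|^{s+2})$. With $z=1/|t|$, Taylor's formula gives
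\[
|\omega(t)|\le C|t|^{r+2}\E[|X|^{r+2};|X|>z]+|t|^{r+3}\big|\E[X^{r+3};|X|\le z]\big|+|t|^{r+4}\E[|X|^{r+4};|X|\le z].
\]
The tail bound makes each term $\O(|t|^{s+2})$, except the middle one when $s=r+1$. That case is the second half of $\cM{s}$.
\end{proof}

We next compare the two conditions on $f$.

\begin{proposition}\label{prop:AW}
Condition $\cW{\beta}$ implies $\cA{\beta}$, and the converse holds if $\beta\ge1/2$. These conditions imply, respectively, $D(t)\ge ct^{-1/\beta}$ and $\rho(t)\ge ct^{-1/\beta}$ for all $t\ge\delta$.
\end{proposition}
\begin{proof}
The first implication is clear. If $D$ or $\rho$ vanishes at some $t>0$, it vanishes at all multiples of $t$. So the last assertion follows by continuity.

Now let $\beta\ge1/2$, and suppose $t^{1/\beta}(1-|f(t)|)\to0$ along a sequence $t\to\infty$. Write $f(t)=|f(t)|e^{i\theta}$ and fix an integer $J$. Dirichlet's theorem gives $1\le j\le J$ with $|e^{ij\theta}-1|\le2\pi/J$. The number $z=e^{-ij\theta}f(jt)$ satisfies
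\[
\tfrac12|1-z|^2\le1-\operatorname{Re}z=\E[1-\cos j(tX-\theta)]\le J^2(1-|f(t)|).
\]
Therefore $\rho(jt)\le5J^2(1-|f(t)|)+8\pi^2J^{-2}(jt)^{-2}$. Since $1/\beta\le2$, the lower limit in $\cA{\beta}$ is at most $8\pi^2J^{-2}$. As $J$ is arbitrary, it is zero.
\end{proof}

\begin{example}\label{ex}\normalfont
Let $Y$ have atoms $0,1,\alpha_1,\dots,\alpha_d$. Then $D(2\pi\sigma v)\asymp\|v\|^2+\sum_i\|v\alpha_i\|^2$. Comparing $v$ with the nearest integer, as in \cite{Bob}, shows that $\cW{\beta}$ is equivalent to
\[
\liminf_{\ell\to\infty}\ell^{1/(2\beta)}\max_i\|\ell\alpha_i\|>0 .
\]
By Dirichlet's theorem this fails for $\beta>d/2$. So no three-point law satisfies $\cE{3}$ on $\rr$, and the statement in \cite{Cauvin} fails for $q=4$. For $d=2$ and almost every $(\alpha_1,\alpha_2)$, Khintchine's theorem shows that $\cW{\beta}$ holds exactly for $\beta<1$. For these laws $\cE{3}$ fails on $\rr$ but holds on every compact interval avoiding $0$.
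\end{example}

The following bound avoids logarithmic losses. It uses the spacing of the near-maxima of a characteristic function, an idea going back to Esseen \cite{Ess}. For a random variable $V$, the function $Q(t)=\E[1-\cos tV]=\frac12\E|e^{itV}-1|^2$ satisfies
\begin{equation}\label{eq:sub}
Q(t\pm t')\le2Q(t)+2Q(t').
\end{equation}
The choice $V=X_1-X_2$ gives $Q=D$.

\begin{lemma}\label{lem:int}
Let $\beta\ge0$ and $\delta<t_*\le\infty$. Suppose $Q(t)\ge c_0t^2$ on $[0,\delta]$ and, if $\beta>0$, $Q(t)\ge c_0t^{-1/\beta}$ on $[\delta,t_*)$. Then, for $c_1>0$ and with $C=C(c_0,c_1,\delta,\beta)$,
\[
\int_\delta^{t_*}e^{-c_1mQ(t)}\,t^{-3/2}\,dt\le Cm^{-1/2-3\beta/2}.
\]
In particular, if $t_*\le m^\beta$, then $\int_\delta^{t_*}e^{-c_1mQ(t)}\,t^{-1}dt\le Cm^{-1/2-\beta}$.
\end{lemma}
\begin{proof}
For an integer $j\ge1$, let $B_j=\{t\in[\delta,t_*):mQ(t)\le j\}$. Put $\tau=(c_0m/(4j))^\beta$ if $\beta>0$, and $\tau=\delta$ otherwise. Then $B_j\subset[\tau,\infty)$. If $t,t'\in B_j$ and $|t-t'|<\tau$, then $Q(t-t')\le4j/m$. This forces $|t-t'|<\delta$, and then $|t-t'|\le C\sqrt{j/m}$. Splitting into the intervals $[l\tau,(l+1)\tau)$ gives
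\[
\int_{B_j}t^{-3/2}dt\le C\sqrt{j/m}\,\sum_{l\ge1}(l\tau)^{-3/2}\le C(j/m)^{1/2+3\beta/2}.
\]
Multiply by $e^{-c_1(j-1)}$ and sum over $j$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:away}}\label{sec:proof}

We begin with the upper bounds. To retain cancellation between different values of $N$, we average over $N$ before taking absolute values. Define
\[
\Gamma_x(t)=\E\big[f(t)^Ne^{-itx\sqrt N};N\ge m/2\big],\qquad\text{so that}\quad|\Gamma_x(t)|\le e^{-mD(t)/4}.
\]

\begin{lemma}\label{lem:smooth}
Assume $\cM{s}$ and let $t_*=m^{(s-1)/2}$. Then, for all $x$,
\[
|F_n(x)-G_n^*(x)|\le Cm^{-s/2}+C\int_\delta^{t_*}|\Gamma_x(t)|\,\frac{dt}t .
\]
\end{lemma}
\begin{proof}
Apply Esseen's smoothing inequality \cite[Chapter V]{Pet}, with cutoff $t_*$, to
\[
v\mapsto\P(S_N-x\sqrt N\le v,\ N\ge m/2)\qquad\text{and}\qquad v\mapsto\E[G_N(x+v/\sqrt N);N\ge m/2].
\]
They have the same limits at $\pm\infty$, and the second has derivative $\O(m^{-1/2})$. Their transforms are $\Gamma_x(t)$ and $\E[\widehat G_N(t\sqrt N)e^{-itx\sqrt N};N\ge m/2]$. The range $|t|\le\delta$ contributes $\O(m^{-s/2})$ by Lemma \ref{lem:local}. Outside it, the second transform is $\O(e^{-cmt^2})$. Take $v=0$ and use \eqref{eq:Gstar}.
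\end{proof}

When $x\ne0$, the phase $tx\sqrt k$ is curved and $\Gamma_x$ is smaller.

\begin{lemma}\label{lem:vdc}
Let $K$ be as in Theorem \ref{thm:away}. Uniformly in $x\in K$,
\[
|\Gamma_x(t)|\le Cm^{1/4}t^{-1/2}e^{-mD(t)/4}\qquad(\delta\le t\le m).
\]
If $s>3$, there is $\eta=\eta(s)>0$ such that $|\Gamma_x(t)|\le Cm^{-\eta}e^{-mD(t)/4}$ for $x\in K$ and $m\le t\le m^{(s-1)/2}$.
\end{lemma}
\begin{proof}
We use van der Corput's estimate \cite[Theorems 5.9, 5.11, 5.13]{Tit}. If $j\ge2$, $J=2^{j-1}$, and a smooth real function $h$ satisfies $|h^{(j)}|\asymp\Lambda$ on an interval $I$ of length at most $H\ge1$, then
\[
\Big|\sum_{k\in I}e^{ih(k)}\Big|\le C\big(H\Lambda^{1/(2J-2)}+H^{1-2/J}\Lambda^{-1/(2J-2)}\big).
\]
Take $h(k)=k\arg f(t)-tx\sqrt k$, so that $\Lambda=tm^{1/2-j}$ on $[m/2,n]$. Cut this range into blocks of length $\sqrt m$, the last possibly shorter. The weights $\P(N=k)|f(t)|^k$ are log-concave, hence unimodal. By \eqref{eq:bin}, their maxima over the blocks sum to at most $Cm^{-1/2}e^{-mD(t)/4}$. Partial summation on each block gives
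\[
|\Gamma_x(t)|\le Ce^{-mD(t)/4}\big(\Lambda^{1/(2J-2)}+m^{-1/J}\Lambda^{-1/(2J-2)}\big).
\]
For $t\le m$, take $j=2$. The second term in the bracket then dominates, and equals $m^{1/4}t^{-1/2}$.

For $t\ge m$, take the least $j\ge2$ with $\Lambda\le m^{-1/4}$; it is bounded in terms of $s$. If $j=2$ then $\Lambda\ge m^{-1/2}$. If $j\ge3$ then $\Lambda\ge m^{-5/4}$ and $5/(8J-8)<1/J$. In either case both terms are bounded by negative powers of $m$.
\end{proof}

For $s<2$ we must exploit the argument of $f$. We replace $\sqrt N$ by its tangent at $m$. Truncation and exponential tilting, a standard device for non-uniform Berry--Esseen bounds, then control the dependence on $x$.

\begin{proposition}\label{prop:small}
If $1<s<2$ and $\cM{s}$, $\cA{(s-1)/2}$ hold, then $\sup_x|F_n(x)-G_n^*(x)|=\O(m^{-s/2})$.
\end{proposition}
\begin{proof}
Put $\beta=(s-1)/2$, $\eps=m^{-1/2}$ and $G=G_n^*=\Phi+\eps P_1\phi$. By passing to $-X$ and using the monotonicity of $F_n$, it suffices to treat $0\le x\le\log m$. Let
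\[
a=\eps x/2,\qquad y=\eps(N-m),\qquad L=\eps\sum_{i=1}^nT_i(X_i-a)-x/2 .
\]
Then $\{Z>x\}=\{L+\eps ad_N^2>0\}$. The event $\mathcal B=\{\max_{i\le n}|T_iX_i|\le\sqrt m\}$ has probability $1-\O(m^{-s/2})$. For $\eta\in\{-1,0,1\}$, define a positive measure by $\nu_\eta(I)=\E[e^{L+\eta y};L\in I,\mathcal B]$. With $w=1+iu$,
\begin{equation}\label{eq:nu}
\widehat\nu_\eta(u)=e^{-wx/2-\eta\sqrt m}\big(1-p+pe^{\eta\eps}z(u)\big)^n,\qquad z(u)=\E\big[e^{w\eps(X-a)};|X|\le\sqrt m\big].
\end{equation}

\emph{Step 1: concentration.} Since $e^v\le1+v+v^2$ for $v\le1$, we have $z(0)\le1+\eps^2$. Hence $\widehat\nu_\eta(0)\le Ce^{-x/2}$. The bracket in \eqref{eq:nu} is the transform at $t=\eps u$ of a positive measure $\lambda$ of mass $\asymp1$. This measure dominates $(1-p)\delta_0+c\,\P(X-a\in\cdot\,,|X|\le\sqrt m)$, where $\delta_0$ is the unit mass at $0$. With $Q(t)=\E[1-\cos t(X-a)]$, it follows that
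\[
\widehat\lambda(0)^2-|\widehat\lambda(t)|^2=\iint(1-\cos t(v-v'))\,\lambda(dv)\lambda(dv')\ge c\,(Q(t)-2/m).
\]
Consequently
\begin{equation}\label{eq:nubound}
|\widehat\nu_\eta(u)|\le Ce^{-x/2}e^{-cmQ(\eps u)}.
\end{equation}
We have $Q\ge1-|f|$ and $|1-f(t)|\le\sqrt{2Q(t)}+|t|a$. Thus $\rho(t)\le C(Q(t)+a^2)$ for $t\ge\delta$. By Proposition \ref{prop:AW}, $Q(t)\ge ct^{-1/\beta}$ on $[\delta,t_*]$, where
\[
t_*=c_2\big(m/(1+x)^2\big)^\beta
\]
and $c_2\le1$ is a small constant. Put $u_*=t_*\sqrt m$. Then $e^{-x/2}/u_*\le Cm^{-s/2}$, and $\eps a\le1/u_*$ because $\beta<1/2$. Lemma \ref{lem:int} gives
\begin{equation}\label{eq:high}
\int_{\delta\sqrt m\le|u|\le u_*}|\widehat\nu_\eta(u)|\,\frac{du}{|u|}\le Cm^{-s/2}.
\end{equation}
Esseen's concentration inequality \cite[Chapter III]{Pet}, together with \eqref{eq:nubound} and \eqref{eq:high}, shows that every interval $I$ of length $1/u_*$ satisfies
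\begin{equation}\label{eq:conc}
\nu_\eta(I)\le\frac C{u_*}\int_{-u_*}^{u_*}|\widehat\nu_\eta(u)|\,du\le Cm^{-s/2}.
\end{equation}

\emph{Step 2: removing the quadratic term.} The event $\{Z>x\}$ contains $\{L>0\}$, and on their difference $-\eps ay^2\le L\le0$. Since $\eps|y|\le1/p$ and $a\to0$, this gives $L\ge-|y|/2$. If also $j-1\le|y|<j$, then $L\in[-j^2/u_*,0]$ and $e^L(e^y+e^{-y})\ge e^{(j-1)/2}$. Therefore
\[
0\le\P(Z>x,\mathcal B)-\P(L>0,\mathcal B)\le\sum_{j\ge1}e^{-(j-1)/2}(\nu_1+\nu_{-1})([-j^2/u_*,0])\le Cm^{-s/2}.
\]

\emph{Step 3: the linear statistic.} Let $H(v)=e^{-v}\mathbf 1_{v>0}$ and $\nu_*(dv)=e^vG'(x+v)\,dv$. Then
\[
\P(L>0,\mathcal B)-(1-G(x))=\int H\,d(\nu_0-\nu_*).
\]
The density and the total variation of $\nu_*$ are $\O(e^{-x})$. Put $H_*(v)=\E H(v+U/u_*)$. Since $H-\mathbf 1_{v>0}$ is Lipschitz, $|H-H_*|(v)\le C(1+u_*|v|)^{-2}+C/u_*$. By \eqref{eq:nubound} and \eqref{eq:conc}, replacing $H$ by $H_*$ costs $\O(m^{-s/2})$. By Fourier inversion, it remains to prove
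\begin{equation}\label{eq:goal}
\int_{-u_*}^{u_*}\frac{|\widehat\nu_0(u)-\widehat\nu_*(u)|}{1+|u|}\,du\le Cm^{-s/2},\qquad\text{where}\quad\widehat\nu_*(u)=e^{w^2/2-wx}\Big(1+\frac{\kappa_3\eps w^3}6\Big).
\end{equation}
The range $|u|\ge\log m$ is covered by \eqref{eq:nubound} and \eqref{eq:high}. Let $|u|\le\log m$. Condition $\cM{s}$ gives $\E[|X|^j;|X|>\sqrt m]=\O(\eps^{s+2-j})$ for $0\le j\le3$, and $\E[X^4;|X|\le\sqrt m]=\O(\eps^{s-2})$. By Taylor's formula,
\[
\log z(u)=\eps^2(w^2-wx)/2+\kappa_3\eps^3w^3/6+\O(|w|^4\eps^{s+2}).
\]
Also $n\log(1-p+pz)=m\log z+\O(m|\log z|^2)$. Substitution in \eqref{eq:nu} yields
\[
|\widehat\nu_0(u)-\widehat\nu_*(u)|\le C\eps^s|w|^6(1+x)^2e^{-x-u^2/2},
\]
which proves \eqref{eq:goal}.
\end{proof}

We turn to the converses, starting with the moment condition.

\begin{proposition}\label{prop:mom}
If $\cE{s}$ holds on $\rr$, then $\cM{s}$ holds and $\widetilde G_n=G_n^*$.
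\end{proposition}
\begin{proof}
Let $z=\sqrt n\log n$. Then $\P(|S_N|>z)\le\P(|Z|>\log n)=\O(n^{-s/2})$. For $k\le n$, Ottaviani's inequality gives
\[
\P\big(\max_{i\le k}|X_i|>4z\big)\le\P\big(\max_{i\le k}|S_i|>2z\big)\le2\P(|S_k|>z).
\]
Averaging over $k=N\ge m/2$, we find $\P(|X|>4\sqrt n\log n)=\O(n^{-1-s/2})$. Hence $\E|X|^{r+2}<\infty$.

For $\chi\in C_c^\infty(\rr)$, put $g(x)=\int\chi(u)e^{u^2/2+iux}du$. Lemma \ref{lem:local}, \eqref{eq:Gstar} and an integration by parts in \eqref{eq:E} give
\[
J_n:=\E\Big[N\int\chi(u)\,\omega(u/\sqrt N)\,du;\ N\ge m/2\Big]=\int g\,d(\widetilde G_n-G_n^*)+\O(n^{-s/2}).
\]
The left side is $o(n^{-r/2})$, and the integral on the right is a polynomial of degree at most $r$ in $n^{-1/2}$. So that polynomial vanishes for every $\chi$. This gives $\widetilde G_n=G_n^*$ and $J_n=\O(n^{-s/2})$.

Choose a Schwartz function $h\ge0$ with compactly supported transform, such that $h(0)=1$ and $h>0$ on $[-\sqrt{8/p},\sqrt{8/p}\,]$. For an integer $j\ge r+3$, take $\chi$ with $\widehat\chi(x)=x^jh(x)$. The moments of $\chi$ up to order $r+2$ vanish, so
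\begin{equation}\label{eq:test}
J_n=\E\big[N(X/\sqrt N)^jh(X/\sqrt N);N\ge m/2\big]=\O(n^{-s/2}).
\end{equation}
An even $j$ gives $n\P(\sqrt n\le|X|\le2\sqrt n)=\O(n^{-s/2})$. Dyadic summation proves the tail bound in $\cM{s}$.

If $s$ is an integer, take $j=s+2$. We have $|h(v)-1|\le C|v|$ and $h(v)\le C/|v|$. So the tail bound gives, uniformly for $m/2\le k\le n$,
\[
\E[X^{s+2}h(X/\sqrt k)]=\E[X^{s+2};|X|\le\sqrt n]+\O(1).
\]
By \eqref{eq:test}, the truncated moment is bounded at the levels $\sqrt n$. The tail bound extends this to all levels.
\end{proof}

The next lemma gives the lower bounds in both theorems. A frequency $t$ at which $|f|$ is close to $1$ produces an error near a point $x_0$ determined by the argument of $f(t)$.

\begin{lemma}\label{lem:res}
Let $\beta>0$, and assume $\cW{\beta-1/2}$ if $\beta>1/2$. Along a sequence $n\to\infty$, let real numbers $t,\theta$ satisfy $f(t)=|f(t)|e^{i\theta}$ and
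\begin{equation}\label{eq:seq}
m^\beta/\log m\le t=o(m^\beta),\qquad m(1-|f(t)|)\to0 .
\end{equation}
Suppose that $|\theta|\le\sqrt m$ and that $x_0=2\theta\sqrt m/t$ stays bounded. Then, for fixed $\eta>0$ and any $\widetilde G_n$ of the form in \eqref{eq:E}, eventually
\[
\sup_{|x-x_0|\le\eta}|F_n(x)-\widetilde G_n(x)|\ge\frac{c}{t\sqrt{m(1+|\theta|)}}.
\]
\end{lemma}
\begin{proof}
Put $\lambda=(1+|\theta|)^{-1/2}$. Then $\lambda\ge cm^{-1/4}$ and $\lambda t\ge c\sqrt t$. Take a smooth $\chi$ with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]}$, and set
\[
g(x)=\int\chi(\xi/\lambda)\,e^{it(\sqrt m+\xi)(x-x_0)}\,d\xi .
\]
For every $A$ we have $|g'(x)|\le C_A\lambda t\sqrt m\,(1+\lambda t|x-x_0|)^{-A}$. All frequencies of $g$ are at least $t(\sqrt m-1)$, so $\int g\,d\widetilde G_n$ is negligible. Integrating by parts, $|\E g(Z)|$ is at most $C\sqrt m$ times the supremum in the lemma, plus a negligible term. It therefore suffices to show $t|\E g(Z)|\ge c\lambda$.

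We may restrict to $N=k\in[m/2,n]$. The substitution $\xi=d_k+u/t$ and the identity $\theta m+\theta k-tx_0\sqrt k=\theta d_k^2$ give
\begin{equation}\label{eq:Ik}
te^{i\theta m}\,\E g(S_k/\sqrt k)=e^{i\theta d_k^2}\int\chi\Big(\frac{d_k+u/t}\lambda\Big)e^{-iux_0}\varphi_k(u)\,du,
\end{equation}
where $\varphi_k(u)=e^{-ik\theta}f(t+u/\sqrt k)^k$. Since $\E|e^{i(tS_k-k\theta)}-1|^2=2(1-|f(t)|^k)\to0$, the central limit theorem gives $\varphi_k(u)\to e^{-u^2/2}$, uniformly in $k$ and in bounded $u$. By \eqref{eq:sub}, $D(t+v)\ge D(v)/2-D(t)$, so
\[
|\varphi_k(u)|\le Ce^{-kD(u/\sqrt k)/4}.
\]

On $|u|\le\delta\sqrt k$ this bound is at most $Ce^{-u^2/16}$. That part of the integral in \eqref{eq:Ik} therefore equals $\sqrt{2\pi}\,e^{-x_0^2/2}\chi(d_k/\lambda)+o(1)$ uniformly in $k$, and it is negligible if $|d_k|>2\lambda$. By \eqref{eq:bin},
\[
\P(|d_N|\le2\lambda)\le C\lambda,\qquad\P(|d_N|\le\lambda/2)\ge c\lambda .
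\]
Also $\cos(\theta d_k^2)\ge\cos1$ when $|d_k|\le\lambda$. After averaging over $k=N$, this range contributes a real part of at least $c\lambda$.

On the remaining range put $v=u/\sqrt k$, so that $|v|>\delta$. The integrand vanishes unless $|(1+v/t)\sqrt k-\sqrt m|\le\lambda$. For given $v$, this holds for at most $C\lambda\sqrt m$ values of $k\in[m/2,n]$, and each of them satisfies $1+|d_k|\ge c|v|\sqrt m/t$. By \eqref{eq:bin}, their total probability is at most $C\lambda(|v|\sqrt m/t)^{-3/2}$. Lemma \ref{lem:int}, with exponent $\max(\beta-\frac12,0)$, bounds the averaged contribution by
\[
C\lambda\Big(\frac t{\sqrt m}\Big)^{3/2}\sqrt m\int_\delta^\infty e^{-mD(v)/8}v^{-3/2}\,dv\le C\lambda\Big(\frac t{m^{\max(\beta,1/2)}}\Big)^{3/2}=o(\lambda).\qedhere
\]
\end{proof}

To apply Lemma \ref{lem:res} away from the origin, we need a first, crude, weak Cram\'er bound.

\begin{lemma}\label{lem:crude}
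If $s>2$ and $\cE{s}$ holds on a bounded interval $K$ of positive length, then $\cW{(s-2)/4}$ holds.
\end{lemma}
\begin{proof}
Otherwise we can choose $t,n\to\infty$ with $t=o(m^{(s-2)/2})$ and $m^2(1-|f(t)|)\to0$. With $\theta=\arg f(t)$,
\[
\E|e^{i(tS_N-N\theta)}-1|^2\le2m(1-|f(t)|)=o(1/m).
\]
So there is $\eps=o(m^{-1/2})$ such that $t\sqrt NZ-N\theta$ lies within $\eps$ of $2\pi\mathbb Z$ with probability tending to $1$. Fix $A$. On this event, if $|N-m|\le A\sqrt m$ and $Z$ is in the interior $K^\circ$, then $Z$ lies in one of $\O(tm)$ deterministic subintervals of $K^\circ$ of length $\O(\eps/(t\sqrt m))$. By $\cE{s}$, their total probability is $\O(\eps\sqrt m+tm^{1-s/2})=o(1)$. Chebyshev's inequality now gives $\limsup\P(Z\in K^\circ)\le A^{-2}$ along the sequence. For large $A$ this contradicts the asymptotic normality of $Z$.
\end{proof}

We can now assemble the two proofs.

\begin{proof}[Proof of Theorem \ref{thm:main}]
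The last assertion is Proposition \ref{prop:AW}. Sufficiency for $s<2$ is Proposition \ref{prop:small}. For $s\ge2$ it follows from Lemma \ref{lem:smooth}, the bound $|\Gamma_x|\le e^{-mD/4}$, and Lemma \ref{lem:int} with $\beta=(s-1)/2$.

Conversely, assume $\cE{s}$ on $\rr$. Proposition \ref{prop:mom} gives $\cM{s}$ and identifies the polynomials. Let $0<\beta\le(s-1)/2$, and suppose $\cW{\beta-1/2}$ is known if $\beta>1/2$. We claim that $\cA{\beta}$ holds.

If not, $t^{1/\beta}\rho(t)\to0$ along a sequence $t\to\infty$. Choose $n$ so that $m/t^{1/\beta}\to\infty$ slowly enough for $m\rho(t)\to0$ and \eqref{eq:seq} to hold. Take the argument $\theta$ in $[-\pi,\pi]$. Then $|\theta|\le C|1-f(t)|$, so $x_0^2\le Cm\rho(t)\to0$. Lemma \ref{lem:res} gives an error of at least $c/(t\sqrt m)$. This is not $\O(m^{-s/2})$, which proves the claim.

Apply the claim successively to those $\beta=\frac12,1,\frac32,\dots$ that are below $(s-1)/2$, each time passing from $\cA{\beta}$ to $\cW{\beta}$ by Proposition \ref{prop:AW}. A last application gives $\cA{(s-1)/2}$.
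\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:away}]
(a) Put $\beta_*=(2s-1)/6$, so that $1/4+3\beta_*/2=s/2$. Since $s\le3$, the cutoff in Lemma \ref{lem:smooth} is at most $m$. Under $\cW{\beta_*}$, Lemmas \ref{lem:vdc} and \ref{lem:int} bound the integral there by $Cm^{1/4}m^{-1/2-3\beta_*/2}=Cm^{-s/2}$.

Conversely, assume $\cE{s}$ on $K$. Let $1/2<\beta\le\beta_*$, and suppose that $\cW{\beta-1/2}$ holds while $\cW{\beta}$ fails. Choose $t,n$ satisfying \eqref{eq:seq}. Adding $2\pi$ to $\theta$ moves $x_0$ by $4\pi\sqrt m/t\to0$. So we can choose $\theta$ such that $x_0$ tends to the midpoint of $K$, and then $|\theta|\asymp t/\sqrt m=o(m^{1/3})$. By Lemma \ref{lem:res}, the error on $K$ is at least $cm^{-1/4}t^{-3/2}$, which is not $\O(m^{-s/2})$.

Thus $\cW{\beta-1/2}$ implies $\cW{\beta}$ in this range. Lemma \ref{lem:crude} lets us take $\beta=s/4$. Since $\beta_*-1/2\le s/4$, we may then take $\beta=\beta_*$.

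(b) With $\eta$ from Lemma \ref{lem:vdc}, choose $\beta\in(1,(s-1)/2)$ such that $(s-1)/2-\beta\le2\eta/3$. On $[\delta,m]$ we have $mD(t)\ge cm^{1-1/\beta}$, so this part of the integral in Lemma \ref{lem:smooth} is negligible. By Lemmas \ref{lem:vdc} and \ref{lem:int}, the rest is at most $Cm^{-\eta}t_*^{1/2}m^{-1/2-3\beta/2}\le Cm^{-s/2}$.
\end{proof}

\section{Proof of Theorem \ref{thm:lattice}}\label{sec:lattice}

Let $\psi(v)=\lfloor v\rfloor-v+\frac12$ and $\xi_k=k\mu+\sigma x\sqrt k$. Under the hypotheses of the theorem, Esseen's lattice expansion (\cite{Ess}; see also \cite[Theorem 23.1]{BR}) states that, uniformly in $x$,
\[
\P(S_k\le x\sqrt k)=\Phi(x)+k^{-1/2}\big(P_1(x)+\sigma^{-1}\psi(\xi_k)\big)\phi(x)+\O(1/k).
\]
Averaging over $N$ gives
\begin{equation}\label{eq:Psi}
\Delta_n=\frac1{\sigma\sqrt{2\pi m}}\sup_xe^{-x^2/2}|\Psi(x)|+\O(1/m),\qquad\Psi(x)=\E\psi(\xi_N).
\end{equation}
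An averaged sawtooth of this kind, and its analysis by smoothing and Fourier series, appear in \cite{GvZ} for $\mu=1/2$. With $a=\sigma x/(2\sqrt m)$, we have
\begin{equation}\label{eq:xi}
\xi_k=k(\mu+a)+am-ad_k^2 .
\end{equation}
Let $\Omega$ be the maximum in \eqref{eq:asymp}. In the two lemmas below, $\mu$ is irrational and not Liouville. Thus, for some $\zeta\ge2$, we have $|\mu-j/\ell|\ge c\ell^{-\zeta}$ for all $j$ and $\ell$.

\begin{lemma}\label{lem:Omega}
We have $cm^{-1/2+1/(2\zeta)}\le\Omega\le Cm^{-1/(2\zeta)}$.
\end{lemma}
\begin{proof}
The upper bound follows by maximizing $\ell^{-1}\exp(-cm\ell^{-2\zeta})$ over $\ell$. For the lower bound, put $R=m^{1/2-1/(2\zeta)}$. Dirichlet's theorem gives $\ell\le R$ and $j$ with $|\mu-j/\ell|\le1/(\ell R)$. Then $\ell\ge cR^{1/(\zeta-1)}$, so $|\mu-j/\ell|\le Cm^{-1/2}$. Hence $\Omega\ge c/R$.
\end{proof}

Put $\eps=1/(4\zeta)$, $J=m^{1/2-\eps}$ and $U_\pm=(U\pm m^{\eps/2})/J$. By Lemma \ref{lem:Omega}, $\E|U_\pm|=o(\Omega)$.

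\begin{lemma}\label{lem:saw}
Let $|x|\le\log m$, and let $j/\ell$ be a reduced fraction with
\begin{equation}\label{eq:dir}
\ell\le2J,\qquad|\mu+a-j/\ell|\le1/(2J\ell).
\end{equation}
Then, uniformly in $x$ and $j/\ell$,
\[
\ell^{-1}\E\psi(\ell(\xi_N+U_-))-o(\Omega)\le\Psi(x)\le\ell^{-1}\E\psi(\ell(\xi_N+U_+))+o(\Omega).
\]
\end{lemma}
\begin{proof}
The functions $\psi_\pm(v)=\E\psi(v+U_\pm)$ are trigonometric polynomials with bounded coefficients and frequencies $0<|h|\le J$. The function $\psi(v)+v$ is nondecreasing, and $\P(U_+<0)$ and $\P(U_->0)$ are negligible. Hence $\psi_--o(\Omega)\le\psi\le\psi_++o(\Omega)$ everywhere.

We claim that $\E e^{2\pi ih\xi_N}$ is negligible, uniformly over $|h|\le J$ with $\ell\nmid h$. Put $\theta=2\pi h(\mu+a)$. By \eqref{eq:dir}, $\|h(\mu+a)\|\ge1/(2\ell)\ge1/(4J)$. Differentiating $(1-p+pe^{i\theta})^n$ therefore gives $\E[N^le^{i\theta N}]=\O(n^le^{-cm^{2\eps}})$ for each fixed $l$.

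By \eqref{eq:xi}, the remaining random factor is $e^{-2\pi ihad_N^2}$. Here $d_N^2=m(\sqrt{1+y/\sqrt m}-1)^2$ with $y=(N-m)/\sqrt m$. Since $|ha|\le Cm^{-\eps}\log m$, this factor is a uniformly bounded analytic function of $y$ on the complex disc $|y|\le m^{\eps/4}$. Its Taylor polynomial of degree $l$ has bounded coefficients, and approximates it within $\O(m^{-\eps l/8})$ for $|y|\le m^{\eps/8}$. Larger values of $|y|$ have negligible probability. As $l$ is arbitrary, the claim follows.

We may thus keep only the frequencies divisible by $\ell$. This replaces $\psi_\pm(v)$ by $\ell^{-1}\sum_{l=0}^{\ell-1}\psi_\pm(v+l/\ell)$. Hermite's identity $\sum_{l=0}^{\ell-1}\psi(v+l/\ell)=\psi(\ell v)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
First let $\mu$ be irrational and not Liouville. By \eqref{eq:Psi} and Lemma \ref{lem:Omega}, formula \eqref{eq:asymp} amounts to $\sup_xe^{-x^2/2}|\Psi(x)|\sim\Omega/2$. The range $|x|>\log m$ is negligible.

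\emph{Upper bound.} For $|x|\le\log m$, Dirichlet's theorem gives a reduced fraction satisfying \eqref{eq:dir}. Then $|\mu-j/\ell|\le C/J$, so $\ell\ge cJ^{1/\zeta}\ge cm^{3\eps/2}$. The point $x_0=2\sqrt m(j/\ell-\mu)/\sigma$ satisfies $|x-x_0|\le m^\eps/(\sigma\ell)\le Cm^{-\eps/2}$. Since $|\psi|\le1/2$, Lemma \ref{lem:saw} gives
\[
e^{-x^2/2}|\Psi(x)|\le(1+o(1))\frac{e^{-x_0^2/2}}{2\ell}+o(\Omega)\le\big(\tfrac12+o(1)\big)\Omega .
\]

\emph{Lower bound.} Let $j/\ell$ attain $\Omega$; it is reduced. Put $a_0=j/\ell-\mu$ and $x_0=2a_0\sqrt m/\sigma$. By Lemma \ref{lem:Omega}, $\ell\le1/\Omega\le Cm^{1/2-2\eps}$ and $|x_0|\le C\sqrt{\log m}$. Fix $\tau\in(0,1/2)$, and choose $b\in[0,1)$ with $\ell a_0m+b\equiv\tau\pmod1$. At $x=x_0+b/(\sigma\ell\sqrt m)$, condition \eqref{eq:dir} holds and
\[
\ell(\xi_N+U_-)\equiv\tau-\ell a_0d_N^2+bd_N/\sqrt m+\ell U_-\pmod1 .
\]
The last three terms tend to $0$ in probability. Lemma \ref{lem:saw} gives $e^{-x^2/2}\Psi(x)\ge(\frac12-\tau-o(1))\Omega$. Letting $\tau\to0$ proves \eqref{eq:asymp}. The last two assertions of the theorem follow from Lemma \ref{lem:Omega}, with $\zeta=2$ and with $\zeta\downarrow2$ respectively.

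\emph{The constant.} For a fixed fraction, put $e_0=|\mu-j/\ell|$. As a function of real $m>0$, the quantity $m^{1/4}\ell^{-1}\exp(-2me_0^2/\sigma^2)$ is maximal at $m=\sigma^2/(8e_0^2)$, where it equals $(8e)^{-1/4}\sigma^{1/2}(\ell^2e_0)^{-1/2}$. The denominators attaining $\Omega$ tend to infinity, because bounded ones give exponentially small values. Hence
\[
\limsup m^{1/4}\Omega\le(8e)^{-1/4}(\sigma/\gamma)^{1/2}.
\]
Equality follows by taking fractions with $\ell\to\infty$ and $\ell^2e_0\to\gamma$, and integers $n\sim\sigma^2/(8pe_0^2)$. With \eqref{eq:asymp}, this proves \eqref{eq:limsup}.

Finally, if $\mu$ is rational or Liouville, then $\gamma=0$. Since $\rho(2\pi\sigma\ell)\le C\|\ell\mu\|^2/\ell^2$, condition $\cA{1/4}$ fails. Theorem \ref{thm:main} with $s=3/2$ shows that $n^{3/4}\Delta_n$ is unbounded, which is \eqref{eq:limsup} in this case.
\end{proof}

\end{document}
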